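# Estimation of Riemannian barycentres under a variable curvature bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

Le's convergence theorem for Riemannian barycentres requires a ball of radius at most $\pi/(2\sqrt\kappa)$, where $\kappa>0$ bounds the sectional curvatures. We replace $\kappa$ by a continuous function $k\geqslant0$ of the distance from the centre, for balls within the injectivity radius of the centre and with distances measured inside the ball. For monotone $k$, the barycentre is unique and Le's iteration converges geometrically up to a radius determined by the equation $u''+ku=0$. This radius can exceed the classical one by an arbitrarily large factor, and for smooth monotone $k$ it is best possible in every dimension at least two. A second iteration, which needs no test for the boundary, has an explicit geometric rate. Its excess energy is $O(1/n)$ uniformly over all probability measures on the ball, even at the critical radius.

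## 1. Introduction

A Riemannian barycentre of a probability measure $\mu$ is a local minimum of the energy $F_\mu(x)=\frac12\int d(x,y)^2\,d\mu(y)$. It takes the place of the mean in geometry and in statistics on manifolds. In positive curvature the energy need not be convex, and both uniqueness and estimation depend on how widely $\mu$ is spread.

Suppose that the sectional curvatures of $M$ are at most $\kappa>0$. Improving on Karcher [11], Kendall [12] proved uniqueness in balls of radius $r_*=\frac12\min\{\operatorname{inj}(M),\pi/\sqrt\kappa\}$. Afsari [1] showed that this barycentre is the global minimum, and Yokota [18] treated CAT(1) spaces. Le [14] proved that a gradient iteration, with steps shortened according to the exit time from the ball, converges in balls of radius $r_*$; no rate was given. Groisser [8] obtained rates in smaller balls. Afsari, Tron and Vidal [2] proved convergence with unit steps in the full ball for constant non-negative curvature; for general curvature they reduced either the ball or the step. More recently, Boukhateb, Brunel and Stromme [4, Theorem 4.11] have obtained a Polyak–Łojasiewicz inequality, the usual route to a geometric rate, in CAT($\kappa$) balls of any fixed radius less than $\pi/(2\sqrt\kappa)$; see also Schötz [15]. All of these results depend on the largest curvature in the ball, however small the region in which it occurs.

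In this paper we assume only that the curvatures at distance $t$ from the centre are at most $k(t)\geqslant0$. Let $S$ and $C$ solve

$$u''+ku=0,\qquad S(0)=C'(0)=0,\qquad S'(0)=C(0)=1, \tag{1}$$

and let $r_k\in(0,\infty]$ be the first positive zero of $CS'$. For constant $k=\kappa$ this is $\pi/(2\sqrt\kappa)$, but in general $r_k\sqrt{\sup k}$ can be arbitrarily large. For monotone $k$, and balls within the injectivity radius of their centre, we prove the following.

* Up to the radius $r_k$, the barycentre is unique and Le's iteration converges to it geometrically from every starting point (Theorem 1).
* In the same balls, an iteration started at the centre, which uses only the radius and a lower curvature bound as parameters, satisfies explicit error bounds. One of them is independent of $\mu$ (Theorem 2). As far as we know, these bounds are new for constant $k$ too.
* For smooth $k$, uniqueness can fail at every larger radius (Theorem 3).

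Distances are measured inside the ball. They agree with those of $M$ whenever the ball is convex, as it is in [14], so Theorem 1 contains the theorem of that paper. Theorems 1 and 2 also apply to non-monotone $k$, under a condition that we do not claim to be sharp, and to certain domains other than balls.

The method is to divide Jacobi fields by a concave weight $\varphi$. For constant $k$ the weight is a cosine of the distance from the centre, as in Jäger and Kaul [10] and Kendall [12]. Apart from concavity, our condition on $\varphi$ is that of non-positive weighted sectional curvature, due to Wylie [17]. That paper proves the absence of conjugate points, and Kennard, Wylie and Yeroshkin [13, Section 3] obtain a convexity property of distance functions. Lemmas 1 and 2 adapt their arguments. Concavity gives in addition a quantitative bound for the Hessian of the squared distance in all directions, in a form that can be integrated against $\mu$.

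Throughout, $M$ is a complete smooth Riemannian manifold of dimension $m\geqslant2$, with metric $g$ and curvature tensor $R$. We write $\mathcal B(o,r)$ for an open ball and $\rho$ for the distance in $M$ from $o$.

## 2. A weighted Jacobi field estimate

Let $\Omega\subset M$ be a bounded, connected and simply connected open set with non-empty boundary. A continuous function $\varphi$ on $\overline\Omega$ is called a *weight* for $\Omega$, with centre $o\in\Omega$ and boundary value $b\in[0,1)$, if the following conditions hold.

(W1) $\varphi=b$ on $\partial\Omega$, and $b<\varphi\leqslant\varphi(o)=1$ in $\Omega$.

(W2) On $\Omega\setminus\{o\}$ the function $\varphi$ is $C^2$, with $\|\operatorname{grad}\varphi\|\leqslant\Lambda<\infty$. Its Hessian is bounded outside each neighbourhood of $o$.

(W3) For all unit vectors $v,w$ at a point of $\Omega\setminus\{o\}$,
$$\operatorname{Hess}\varphi(v,v)+\varphi\,\langle R(w,v)v,w\rangle\leqslant0 .$$

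In this section we assume that $\Omega$ has a weight. Note that $\{\varphi\geqslant c\}$ is a compact subset of $\Omega$ for each $c>b$.

The initial vectors of unit speed geodesic segments that meet $o$ lie in a smooth image of an $m$-dimensional manifold, whereas the unit tangent bundle has dimension $2m-1>m$. Every geodesic segment in $\Omega$ is therefore a limit of segments that avoid $o$. Taking $w=v$ in (W3), we see that $\varphi$ is concave along every geodesic in $\Omega$.

**Lemma 1.** *Let $\gamma:[0,\ell]\to\Omega$ be a unit speed geodesic, let $u=\varphi\circ\gamma$, and let $J$ be a Jacobi field along $\gamma$ with $J(0)=0$. Then*

$$\|J(\ell)\|\geqslant \ell\,u(0)\,u(\ell)\,\|\dot J(0)\| \tag{2}$$

*and, if $\gamma(\ell)\ne o$,*

$$\ell\,u(\ell)\,\langle\dot J(\ell),J(\ell)\rangle\geqslant\{u(0)+\ell\,\dot u(\ell)\}\,\|J(\ell)\|^2 . \tag{3}$$

*Proof.* By continuity we may assume that $\gamma$ avoids $o$. Put $W=J/u$, and use the parameter $\tau=\int_0^tu^{-2}$, with range $[0,T]$. Then $W_\tau=u\dot J-\dot uJ$. The Jacobi equation and (W3) give

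$$\langle W_{\tau\tau},W\rangle=-u\left\{u\,\langle R(J,\dot\gamma)\dot\gamma,J\rangle+\ddot u\,\|J\|^2\right\}\geqslant0 .$$

Hence $(\|W\|^2+\varepsilon)^{1/2}$ is convex in $\tau$ for every $\varepsilon>0$, and so $\|W\|$ is convex. It vanishes at $0$, with right derivative $u(0)\|\dot J(0)\|$. Thus, at $\tau=T$,

$$\|W\|\geqslant Tu(0)\|\dot J(0)\|,\qquad \langle\dot J,J\rangle-\frac{\dot u}{u}\|J\|^2=\langle W_\tau,W\rangle\geqslant\frac{\|W\|^2}{T}.$$

Since $u\leqslant1$, we have $T\geqslant\ell$, which gives (2). Since $u$ lies above the affine function with the same end values, we have $T\leqslant\ell/(u(0)u(\ell))$, which gives (3). $\square$

**Lemma 2.** *Any two points of $\Omega$ are joined by exactly one geodesic in $\Omega$. It is the shortest curve in $\Omega$ between them, and its squared length is smooth on $\Omega\times\Omega$.*

*Proof.* For $x\in\Omega$, let $D_x$ be the open star-shaped set of vectors $v$ such that $\exp_x(tv)\in\Omega$ for $0\leqslant t\leqslant1$. By (2),

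$$\|(d\exp_x)_v\,w\|\geqslant\varphi(x)\,\varphi(\exp_xv)\,\|w\|,\qquad v\in D_x .$$

So $\exp_x:D_x\to\Omega$ is a local diffeomorphism.

Let $\alpha:[0,1]\to\Omega$ be a smooth path, lifted to $D_x$ over $[0,t_0)$. By the last inequality the lift has finite length, so it has a limit $v$, and $\exp_xv=\alpha(t_0)$. The geodesic $\exp_x(tv)$, $0\leqslant t\leqslant1$, is a limit of geodesics in $\Omega$, so $\varphi$ is concave along it. Since $\varphi>b$ at both ends, it lies in $\Omega$. Thus $v\in D_x$, and the lift continues.

It follows that any complete metric on $\Omega$ pulls back to a complete metric on $D_x$. Hence $\exp_x$ is a covering map (see [5, Chapter 1]), and it is a diffeomorphism because $\Omega$ is simply connected. Minimality follows from the Gauss lemma, and smoothness from the inverse function theorem applied to $(x,v)\mapsto(x,\exp_xv)$. $\square$

From now on $d(x,y)$ denotes the length of this geodesic, and $\exp_x^{-1}$ takes its values in $D_x$. If any two points of $\Omega$ are joined within $\Omega$ by a shortest geodesic of $M$, then $d$ is the distance of $M$.

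The number $r=\sup_{y\in\Omega}d(o,y)$ is finite. Otherwise there would be a limiting unit speed geodesic $\gamma:[0,\infty)\to\overline\Omega$ from $o$, along which $\varphi$ is concave and bounded, and hence equal to $1$. It would stay in a compact subset of $\Omega$, although $d(o,\gamma(t))=t$.

Let $\kappa_0$ be a lower bound for the sectional curvatures on $\overline\Omega$, and put

$$L=\begin{cases}1,&\kappa_0\geqslant0,\\ 2r\sqrt{-\kappa_0}\,\coth(2r\sqrt{-\kappa_0}),&\kappa_0<0.\end{cases}$$

For a finite non-zero positive measure $\nu$ on $\Omega$, write

$$F_\nu(x)=\frac12\int_\Omega d(x,y)^2\,d\nu(y),\qquad a_\nu=\int_\Omega\varphi\,d\nu>b\,\nu(\Omega).$$

**Corollary.** *The function $F_\nu$ is $C^2$ on $\Omega$, with*

$$\operatorname{grad}F_\nu(x)=-\int_\Omega\exp_x^{-1}(y)\,d\nu(y),\qquad \operatorname{Hess}F_\nu\leqslant L\,\nu(\Omega)\,g . \tag{4}$$

*On $\Omega\setminus\{o\}$ we have*

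$$\varphi\operatorname{Hess}F_\nu\geqslant\{a_\nu+\langle\operatorname{grad}\varphi,\operatorname{grad}F_\nu\rangle\}\,g, \tag{5}$$

$$\nu(\Omega)\,\varphi\geqslant a_\nu+\langle\operatorname{grad}\varphi,\operatorname{grad}F_\nu\rangle . \tag{6}$$

*With the inner product replaced by $-\Lambda\|\operatorname{grad}F_\nu\|$, both (5) and (6) hold throughout $\Omega$.*

*Proof.* First let $\nu$ be the unit mass at $y$. At $x=y$ the gradient is zero and the Hessian is $g$. For $x\neq y$, let $\gamma:[0,\ell]\to\Omega$ be the unit speed geodesic from $y$ to $x$. Then

$$\operatorname{grad}F_\nu(x)=\ell\dot\gamma(\ell),\qquad\operatorname{Hess}F_\nu(w,w)=\ell\langle\dot J(\ell),J(\ell)\rangle,$$

where $J$ is the Jacobi field with $J(0)=0$ and $J(\ell)=w$. So (5) is (3), and (6) is the concavity inequality $u(0)\leqslant u(\ell)-\ell\dot u(\ell)$. The bound in (4) is the standard consequence of the index lemma (see [14, Lemmas 1 and 3]). It requires only that $\ell\leqslant2r$ and that $\gamma$ have no conjugate points, which follows from (2). The versions involving $\Lambda$ extend to $o$ by continuity.

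These bounds control the first two derivatives locally uniformly in $x$ and uniformly in $y$. The general case now follows by differentiating under the integral sign. $\square$

## 3. Balls that carry a weight

Let $k:[0,\infty)\to[0,\infty)$ be continuous. We consider balls $\mathcal B(o,r)$ of finite radius such that

$$r\leqslant\operatorname{inj}(o),\quad\text{and the sectional curvatures at each }x\in\mathcal B(o,r)\text{ are at most }k(\rho(x)). \tag{7}$$

With $S$ and $C$ as in (1), put $Z=S(r)C-C(r)S$. This is the solution with $Z(r)=0$ and $Z'(r)=-1$. We call $r$ *admissible for $k$* if $S>0$ on $(0,r]$ and

$$Q:=-S'Z'-kSZ\geqslant0\quad\text{on }[0,r].$$

Note that $Q(0)=C(r)$ and $Q(r)=S'(r)$. Note also that, if $S>0$ on $(0,r]$, then $Z>0$ on $[0,r)$, because $Z(0)=S(r)$ and $(Z/S)'=-S(r)/S^2$.

**Lemma 3.** *If $k$ is monotone, then every finite $r\leqslant r_k$ is admissible, and for every $r>r_k$ one of $C$ and $S'$ takes a negative value in $(0,r)$. Moreover, $r_k$ is the first zero of $C$ if $k$ is non-increasing, and the first zero of $S'$ if $k$ is non-decreasing.*

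*Proof.* Let $r\leqslant r_k$. Then $S>0$ on $(0,r]$, and $Q$ is non-negative at both ends of $[0,r]$. By (1) we have $dQ=-SZ\,dk$ in the Stieltjes sense. So $Q$ is monotone, and hence non-negative.

Now suppose that $r_k$ is finite, and take $r=r_k$. If $k$ is non-increasing, then $0\leqslant C(r_k)\leqslant S'(r_k)$. Thus $C$ vanishes at $r_k$, and changes sign there. If $k$ is non-decreasing, then $0\leqslant S'(r_k)\leqslant C(r_k)$, so $S'(r_k)=0$. In this case $k(r_k)>0$, since otherwise $S'=1$ on $[0,r_k]$. Hence $S''(r_k)<0$, and $S'$ changes sign. $\square$

**Lemma 4.** *Suppose that (7) holds and that $r$ is admissible. Let $b\in[0,1)$ satisfy $b(S'^2+kS^2)\leqslant Q$ on $[0,r]$; for example, let $b=0$. Put*

$$\psi=\frac{Z+bS}{S(r)} .$$

*Then $\varphi=\psi\circ\rho$ is a weight for $\mathcal B(o,r)$, with centre $o$, boundary value $b$ and $\Lambda\leqslant2(1-b)/r$.*

*Proof.* The ball is diffeomorphic to a Euclidean ball. We have $\psi''=-k\psi$, $\psi(0)=1$, $\psi(r)=b$ and $\psi>0$ on $[0,r)$. The choice of $b$ gives

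$$\psi'S'+k\psi S\leqslant0 . \tag{8}$$

In particular $\psi'(0)\leqslant0$. So $\psi$ is concave and non-increasing, and (W1) follows.

By (7) and the Hessian comparison theorem [7, Theorem A],
$$\operatorname{Hess}\rho\geqslant\frac{S'}{S}\,(g-d\rho^2)$$
in the punctured ball. Together with (8), this gives

$$\operatorname{Hess}\varphi\leqslant\psi''d\rho^2+\frac{\psi'S'}{S}(g-d\rho^2)\leqslant-k(\rho)\,\varphi\,g .$$

As $k\geqslant0$, this implies (W3). Comparison with a lower curvature bound on the closed ball shows that $\operatorname{Hess}\rho$ is also bounded above away from $o$. So (W2) holds with $\Lambda=-\psi'(r)$.

Finally, (8) says that $-\psi'/S$ is non-increasing. Since $S$ is concave,
$$-\psi'(t)\geqslant\Lambda S(t)/S(r)\geqslant\Lambda t/r .$$
Integration gives $1-b\geqslant\Lambda r/2$. $\square$

For these balls $d(o,\cdot)=\rho$, so the two uses of $r$ agree. If $r\leqslant\frac12\operatorname{inj}(M)$, then $d$ is the distance of $M$, since the geodesics of Lemma 2 have length less than $2r$. The same is true if $\rho$ is convex on $\mathcal B(o,2r)$.

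If $k$ is non-increasing and $k(0)>0$, then $Q\geqslant C(r)$. Also $S'^2+kS^2\leqslant1$, because its differential is $S^2dk$. We may therefore take $b=C(r)$, which gives $\varphi=C\circ\rho$. For $k=\kappa$ this is $\cos(\sqrt\kappa\rho)$. For $k=0$, every $r$ is admissible and every $b\in[0,1)$ is allowed. Thus all the balls of [14] carry weights.

*Example 1.* Let $k(t)=\kappa/(1+t^2)^2$. Then $C(t)=\sqrt{1+t^2}\,\cos(\sqrt{1+\kappa}\,\arctan t)$, so that

$$r_k=\tan\frac{\pi}{2\sqrt{1+\kappa}}\sim\frac4{\pi\kappa}\qquad(\kappa\to0).$$

The ratio of $r_k$ to $\pi/(2\sqrt\kappa)$ is unbounded. Here $S'(r_k)>0$, so $S|_{[0,r_k]}$ has a smooth increasing continuation $\sigma$ to $[0,\infty)$. The plane with metric $dt^2+\sigma(t)^2d\omega^2$, in polar coordinates, has curvature exactly $k(\rho)$ on $\mathcal B(o,r_k)$. Since $\rho$ is convex on it, $d$ is its usual distance.

*Example 2.* Weights are not confined to balls. Let $M\subset\mathbb R^{m+1}$ be a closed convex hypersurface with positive principal curvatures, and let $\Omega$ be the cap cut off above a hyperplane $x_{m+1}=0$. Suppose that no centre of principal curvature of the cap lies above that hyperplane. If $N$ is the inward unit normal and $p$ the largest principal curvature, this says that $N_{m+1}+p\,x_{m+1}\leqslant0$ on $\Omega$. In terms of the second fundamental form, $\operatorname{Hess}x_{m+1}=N_{m+1}\,\mathrm{II}$, while $\langle R(w,v)v,w\rangle\leqslant p\,\mathrm{II}(v,v)$ for unit vectors, by the Gauss equation. So the height $x_{m+1}$, divided by its maximum, is a weight.

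## 4. Locating the barycentre

In this section $\Omega$ is any domain with a weight. As in [1], uniqueness will follow from the fact that every critical point is a non-degenerate minimum.

**Lemma 5.** *Let $\mu$ be a probability measure on $\Omega$, and put $a=a_\mu$. Then $F_\mu$ has exactly one critical point $\hat x$ in $\Omega$. For every $x\in\Omega$,*

$$d(x,\hat x)\leqslant\frac{\|\operatorname{grad}F_\mu(x)\|}{a\,\varphi(x)},\qquad 0\leqslant F_\mu(x)-F_\mu(\hat x)\leqslant\frac{\|\operatorname{grad}F_\mu(x)\|^2}{2a\,\varphi(x)^2}. \tag{9}$$

*Proof.* Let $x(t)$ be a non-constant trajectory of $-\operatorname{grad}F_\mu$. It meets $o$ at most once. At all other times, (6) gives $\frac d{dt}\varphi(x(t))\geqslant a-\varphi(x(t))$. Hence
$$\varphi(x(t))\geqslant\min\{a,\varphi(x(0))\}>b,$$
so the trajectory stays in a compact subset of $\Omega$ and exists for all $t\geqslant0$.

Let $P(t)$ be the value of $\|\operatorname{grad}F_\mu\|/\varphi$ at $x(t)$, and let $v$ be the unit vector in the direction of the gradient. By (5),

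$$\frac d{dt}\log P=-\operatorname{Hess}F_\mu(v,v)+\frac{\langle\operatorname{grad}\varphi,\operatorname{grad}F_\mu\rangle}{\varphi}\leqslant-\frac a\varphi\leqslant-a .$$

Thus $\|\dot x(t)\|\leqslant P(0)e^{-at}$. The trajectory has length at most $P(0)/a$ and converges to a critical point. Along it $F_\mu$ decreases by $\int_0^\infty\|\dot x\|^2dt\leqslant P(0)^2/(2a)$.

By the corollary, $\operatorname{Hess}F_\mu\geqslant a\,g$ at every critical point, so every critical point has an open basin of attraction. These basins partition the connected set $\Omega$. There is therefore only one, and (9) follows. $\square$

We now define the iteration of [14] on $\Omega$. Put

$$\gamma_x(t)=\exp_x(-t\operatorname{grad}F_\mu(x)),\qquad\tau_x=\sup\{t\in[0,1]:\gamma_x([0,t])\subset\Omega\},\qquad t_x=\frac{\tau_x}{2L},$$

and, for a given $x_0\in\Omega$, let

$$x_{n+1}=\gamma_{x_n}(t_{x_n}),\qquad n\geqslant0. \tag{10}$$

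In the setting of [14] the segment $\gamma_x([0,1])$ is minimising and cannot return to the ball, so $t_x$ is the step used there.

**Lemma 6.** *There are constants $t_*,\delta>0$ such that $t_x\geqslant t_*$ and $\varphi(\gamma_x(t_x))\geqslant b+\delta$ for all $x\in\Omega$.*

*Proof.* Put $h=\varphi-b$ and $\eta=a-b>0$. Since $h(o)\geqslant\eta$, condition (W2) gives $H>0$ such that $\operatorname{Hess}h\geqslant-Hg$ on $\{x\in\Omega:h(x)\leqslant3\eta/4\}$. Choose $t_1\in(0,1]$ with

$$2r\Lambda t_1\leqslant\eta/4,\qquad2r^2Ht_1\leqslant\eta/4 .$$

The speed of $\gamma_x$ is at most $2r$. So, for $t\leqslant t_1$ and as long as $\gamma_x$ remains in $\Omega$, the value of $h$ changes by at most $\eta/4$.

If $h(x)\geqslant\eta/2$, it follows that $h(\gamma_x(t))\geqslant\eta/4$. If $h(x)<\eta/2$, then by (6) the initial derivative of $h\circ\gamma_x$ is at least $\eta/2$, and Taylor's formula gives

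$$h(\gamma_x(t))\geqslant h(x)+\eta t/2-2r^2Ht^2\geqslant h(x)+\eta t/4 .$$

In neither case can $\gamma_x$ reach the boundary by time $t_1$. Hence $\tau_x\geqslant t_1$, and $h(\gamma_x(t))\geqslant\eta t/4$ on $[0,t_1]$.

Put $t_*=t_1/(2L)$, so that $t_*\leqslant t_x\leqslant\tau_x/2$. Since $h\circ\gamma_x$ is positive and concave on $[0,\tau_x)$,

$$h(\gamma_x(t_x))\geqslant\frac{\tau_x-t_x}{\tau_x-t_*}\,h(\gamma_x(t_*))\geqslant\frac{\eta t_*}8=:\delta.\qquad\square$$

This leads to the first main result.

**Theorem 1.** *Let $\Omega$ be a domain with a weight. In particular, $\Omega$ may be any ball satisfying (7) with $r$ admissible for $k$, and hence any such ball with $k$ monotone and $r\leqslant r_k$. Then every probability measure $\mu$ on $\Omega$ has exactly one barycentre $\hat x$ in $\Omega$ with respect to $d$, and $\hat x$ minimises $F_\mu$ on $\Omega$. Moreover, there are constants $A<\infty$ and $q\in(0,1)$, depending on $\Omega$ and $\mu$, such that for every $x_0\in\Omega$ the sequence (10) satisfies*

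$$d(x_n,\hat x)\leqslant Aq^n,\qquad n\geqslant0 .$$

*Proof.* The first assertion follows from Lemmas 3, 4 and 5. Put $E_n=F_\mu(x_n)-F_\mu(\hat x)\in[0,2r^2]$. By (4), Lemma 6 and (9), for $n\geqslant1$,

$$E_n-E_{n+1}\geqslant\frac{t_*}2\|\operatorname{grad}F_\mu(x_n)\|^2\geqslant t_*a\delta^2E_n .$$

So $E_n$ decays geometrically, uniformly in $x_0$. The first of these inequalities, together with (9), gives $d(x_n,\hat x)\leqslant(2E_n/t_*)^{1/2}/(a\delta)$ for $n\geqslant1$. Since $d(x_0,\hat x)\leqslant2r$, the result follows. $\square$

The iteration (10) needs the exit times $\tau_x$, and the constants just obtained deteriorate as $\mu$ concentrates near the boundary. To avoid the exit times and to obtain a bound independent of $\mu$, we place an extra mass $\lambda$ at the centre and withdraw it gradually. The idea is related to Halpern's anchoring [9] and to the continuation methods of Séguin and Kressner [16].

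Fix $\theta$ with $0<\theta\leqslant(1-b)/(2\Lambda)$. By Lemma 4, *we may take $\theta=r/4$ for all the balls of Section 3.* Write

$$G_\lambda=F_\mu+\tfrac12\lambda\,d(o,\cdot)^2 .$$

This is $F_\nu$ for a measure with $\nu(\Omega)=1+\lambda$ and $a_\nu=a+\lambda$.

**Lemma 7.** *Let $\lambda>0$ and $x\in\Omega$ satisfy $\|\operatorname{grad}G_\lambda(x)\|\leqslant\theta\lambda$. Put $T=1/((1+\lambda)L)$ and $\gamma(t)=\exp_x(-t\operatorname{grad}G_\lambda(x))$. Then $\gamma([0,T])\subset\Omega$, the bound $\|\operatorname{grad}G_\lambda\|\leqslant\theta\lambda$ holds along this segment, and*

$$\|\operatorname{grad}G_\lambda(\gamma(T))\|\leqslant\{1-(a+\lambda/2)T\}\,\theta\lambda .$$

*Proof.* Let $U$ be the open subset of $\Omega$ on which $\|\operatorname{grad}G_\lambda\|<\frac32\theta\lambda$. There $\Lambda\|\operatorname{grad}G_\lambda\|\leqslant\lambda(1-b)$, so the corollary gives

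$$(1+\lambda)(\varphi-b)\geqslant a-b,\qquad0\leqslant\operatorname{Hess}G_\lambda\leqslant g/T\qquad\text{on }U. \tag{11}$$

In particular $\overline U\subset\Omega$.

Suppose that $t\leqslant T$ and $\gamma([0,t))\subset U$. Then $\gamma(t)\in\Omega$ and, in a parallel orthonormal frame,

$$\operatorname{grad}G_\lambda(\gamma(t))=(I-H_t)\operatorname{grad}G_\lambda(x),\qquad H_t=\int_0^t\operatorname{Hess}G_\lambda(\gamma(s))\,ds .$$

The matrix $H_t$ is symmetric, and $0\leqslant H_t\leqslant I$. Hence $\|\operatorname{grad}G_\lambda(\gamma(t))\|\leqslant\theta\lambda$, and $\gamma(t)\in U$. So $\gamma$ has no first exit time from $U$ in $[0,T]$, which proves the first two assertions.

Along the segment, the corollary now gives
$$\operatorname{Hess}G_\lambda\geqslant(a+\lambda-\Lambda\theta\lambda)\,g\geqslant(a+\lambda/2)\,g .$$
Thus $(a+\lambda/2)T\,I\leqslant H_T\leqslant I$, and the last assertion follows. $\square$

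Put $\beta=r/\theta$. Starting from $x_0=o$ and $\lambda_0=\beta$, define

$$x_{n+1}=\exp_{x_n}\!\left(-\frac{\operatorname{grad}G_{\lambda_n}(x_n)}{(1+\lambda_n)L}\right),\qquad\lambda_{n+1}=\frac{r\lambda_n+\|\operatorname{grad}G_{\lambda_n}(x_{n+1})\|}{r+\theta}. \tag{12}$$

**Theorem 2.** *Let $\Omega$ and $\mu$ be as in Theorem 1, and let $a=\int\varphi\,d\mu$. Then all the geodesic steps of (12) lie in $\Omega$. For $n\geqslant1$,*

$$\lambda_n\leqslant\min\left\{\beta\exp\left(-\frac{an}{2(1+\beta)L}\right),\ \frac{2(1+\beta)^2L}{n}\right\} \tag{13}$$

*and*

$$d(x_n,\hat x)\leqslant\frac{(r+\theta)\lambda_n}{a},\qquad F_\mu(x_n)-F_\mu(\hat x)\leqslant2(r+\theta)^2\lambda_n . \tag{14}$$

*In particular, for a ball and weight as in Lemma 4, with $\theta=r/4$,*

$$d(x_n,\hat x)\leqslant\frac{5r}{a}\,e^{-an/(10L)},\qquad F_\mu(x_n)-F_\mu(\hat x)\leqslant\frac{157\,Lr^2}{n}. \tag{15}$$

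*Proof.* We show by induction that $x_n\in\Omega$, $\lambda_n>0$ and $\|\operatorname{grad}G_{\lambda_n}(x_n)\|\leqslant\theta\lambda_n$. For $n=0$ this holds because $\|\operatorname{grad}F_\mu(o)\|\leqslant r$.

Assume it for $n$, and put $T_n=1/((1+\lambda_n)L)$. By Lemma 7 the next step lies in $\Omega$, and

$$(r+\theta)(\lambda_n-\lambda_{n+1})=\theta\lambda_n-\|\operatorname{grad}G_{\lambda_n}(x_{n+1})\|\geqslant(a+\lambda_n/2)\,T_n\theta\lambda_n . \tag{16}$$

Together with (12), this gives $0<\lambda_{n+1}<\lambda_n$. Since $d(o,x_{n+1})\leqslant r$,

$$\|\operatorname{grad}G_{\lambda_{n+1}}(x_{n+1})\|\leqslant\|\operatorname{grad}G_{\lambda_n}(x_{n+1})\|+r(\lambda_n-\lambda_{n+1})=\theta\lambda_{n+1},$$

which completes the induction.

Inequality (16) can be written as

$$\lambda_{n+1}\leqslant\lambda_n\left\{1-\frac1{(1+\beta)L}\cdot\frac{a+\lambda_n/2}{1+\lambda_n}\right\}.$$

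As $a\leqslant1$, the last fraction is at least $a/2$, which gives the first bound in (13). It is also at least $\lambda_n/(2(1+\beta))$. Therefore $\lambda_{n+1}^{-1}\geqslant\lambda_n^{-1}+1/(2(1+\beta)^2L)$, which gives the second.

By (16), the length $\ell_j$ of the step from $x_j$ to $x_{j+1}$ satisfies

$$\ell_j\leqslant T_j\theta\lambda_j\leqslant\frac{(r+\theta)(\lambda_j-\lambda_{j+1})}{a+\lambda_j/2}. \tag{17}$$

By Lemma 7, $\|\operatorname{grad}F_\mu\|\leqslant(r+\theta)\lambda_j$ along that step. By (11), the iterates lie in the compact set $\{\varphi\geqslant b+(a-b)/(1+\beta)\}$. They therefore converge to a critical point of $F_\mu$ in $\Omega$, which must be $\hat x$. Consequently

$$d(x_n,\hat x)\leqslant\sum_{j\geqslant n}\ell_j,\qquad F_\mu(x_n)-F_\mu(\hat x)\leqslant(r+\theta)\sum_{j\geqslant n}\lambda_j\ell_j .$$

We now apply (17), bounding its denominator below by $a$ in the first sum and by $\lambda_j/2$ in the second. Both sums telescope, and give (14). Taking $\beta=4$ gives (15). $\square$

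Note that on a ball the iteration (12) requires no knowledge of $k$, $\varphi$ or $a$. Note also that the second bound in (14) can be evaluated as the iteration runs.

In the setting of [14] with $\kappa>0$, (15) holds with $a=\int\cos(\sqrt\kappa\rho)\,d\mu$. The bound $\operatorname{Hess}F_\mu(\hat x)\geqslant a\,g$ is then of the right order. Indeed, on the unit sphere, take equal masses at distance $\rho_0<\pi/2$ on opposite sides of $o$. Then $a=\cos\rho_0$, and the least eigenvalue of the Hessian at $\hat x=o$ is $\rho_0\cot\rho_0\leqslant\pi a/2$.

## 5. Sharpness of the radius

We call $k$ *smooth* if it extends to a smooth even function on $\mathbb R$.

**Theorem 3.** *Let $k\geqslant0$ be smooth, and suppose that $C$ or $S'$ takes a negative value in $(0,r)$. By Lemma 3, this is so if $k$ is monotone and $r>r_k$. Then, for each $m\geqslant2$, there are a complete manifold $M$ diffeomorphic to $\mathbb R^m$ and a ball $\mathcal B(o,r)$ satisfying (7) with the following property. Some two-point probability measure in the ball has two distinct barycentres in the ball, both of them global minima of the energy, whether distances are measured in $M$ or inside the ball.*

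*Proof.* It suffices to find points $y,y'$ joined by two distinct shortest geodesics of $M$ that lie in the ball. Their midpoints are distinct, since a shortest curve has no corner. For equal masses at $y$ and $y'$, the energy is everywhere at least $d(y,y')^2/8$, with equality at both midpoints.

First let $m=2$. We shall construct a smooth function $\sigma$, equal to $S$ near $0$, with $\sigma'\geqslant0$ and $0\leqslant-\sigma''\leqslant k\sigma$. The plane $\Sigma$ with metric $dt^2+\sigma(t)^2d\omega^2$ is then smooth and complete, and its curvature $K=-\sigma''/\sigma$ is at most $k(t)$. Its origin has infinite injectivity radius. Since $t^2$ is convex, a geodesic with both ends in a disc $\{t\leqslant r_1\}$ lies in that disc.

*Case 1: $S'$ takes a negative value in $(0,r)$.* Choose $r_1<r$ such that $S>0$ on $(0,r_1]$ and $S'(r_1)<0$, and let $0<\eta<\min\{1,-S'(r_1)\}$. By mollifying $\max\{u,0\}$, choose a smooth function $\chi(u)\geqslant\max\{u,0\}$, with equality for $|u|\geqslant\eta$ and with $0\leqslant\chi'\leqslant1$. Put
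$$\sigma(t)=\int_0^t\chi(S'(s))\,ds\qquad(t\leqslant r_1),$$
and continue $\sigma$ as a constant. On $[0,r_1]$ we have $\sigma\geqslant S$ and $-\sigma''=\chi'(S')kS$, so $\sigma$ has the required properties.

The circle $t=r_1$ is a closed geodesic along which $K=0$. A point $y$ on it has a cut point $y'$ along it, and $y'$ is not conjugate to $y$ along the circle. Hence a second shortest geodesic joins $y$ to $y'$ (see [5, Chapter 5]).

*Case 2: $S'\geqslant0$ on $(0,r)$, and $C(r_0)=0$ for some $r_0<r$.* Choose $r_0<r_1<r_2<r$ and a smooth $\tilde k$ with $0\leqslant\tilde k\leqslant k$, equal to $k$ on $[0,r_1]$ and to $0$ on $[r_2,\infty)$. Let $\sigma''+\tilde k\sigma=0$, with $\sigma(0)=0$ and $\sigma'(0)=1$. By Sturm comparison, $\sigma>0$ and $\sigma'/\sigma\geqslant S'/S\geqslant0$ on $(0,r_2]$. Beyond $r_2$ the function $\sigma$ is affine, so it has the required properties.

Let $y,y'$ be the ends of a diameter of $\{t\leqslant r_1\}$. The even extension of $C$ gives a Jacobi field along this diameter that vanishes at $\pm r_0$, so the diameter is not shortest. A shortest geodesic from $y$ to $y'$ and its reflection in the diameter are therefore distinct.

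Now let $m>2$. The hypothesis also holds for $(1-\varepsilon)k$ if $\varepsilon>0$ is small. Construct $\Sigma$ for that function, and give $M=\mathbb R^{m-2}\times\Sigma$ the complete metric

$$|dz|^2+f(z)^2g_\Sigma,\qquad f(z)=1+B|z|^2,\qquad B>0.$$

Let $o$ be the origin. Projection to $\Sigma$ does not increase lengths. So shortest geodesics in $\{0\}\times\Sigma$ remain shortest in $M$, and $t\leqslant\rho\leqslant t+|z|$. It remains to verify (7).

By the warped product formulae [3], the eigenvalues of the curvature operator are among $0$, $-2B/f$ and $(K-4B^2|z|^2)/f^2$. So the sectional curvatures are at most
$$\max\{0,\ (1-\varepsilon)k(t)-4B^2|z|^2\}.$$
The square root of a smooth non-negative function on $\mathbb R$ is locally Lipschitz [6]. If $c$ is a Lipschitz constant for $\sqrt k$ on $[0,r]$ then, in the ball,

$$(1-\varepsilon)k(t)\leqslant(1-\varepsilon)\left(\sqrt{k(\rho)}+c|z|\right)^2\leqslant k(\rho)+c^2|z|^2/\varepsilon .$$

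The curvature bound follows on taking $4B^2\geqslant c^2/\varepsilon$.

Finally, for a line $l$ through the origin of $\Sigma$, the submanifold $N=\mathbb R^{m-2}\times l$ is the fixed set of a reflection, and so is totally geodesic. Every geodesic from $o$ lies in such an $N$. As $f$ is convex, $N$ is complete and simply connected with non-positive curvature, so its geodesics are shortest in $N$. The map $(z,t,\omega)\mapsto(z,t)$ from $M$ to $N$ does not increase lengths, and on $N$ it preserves the intrinsic distance from $o$, by symmetry. Hence the geodesics from $o$ are shortest in $M$, and $\operatorname{inj}(o)=\infty$. $\square$

Thus, for smooth monotone $k$ and in each dimension $m\geqslant2$, the conclusion of Theorem 1 holds for all balls satisfying (7) if and only if $r\leqslant r_k$. For non-monotone $k$, we have not determined the best radius.
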